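Claude

*Autonomous unpublished manuscript*

*Research article*

# On the price of decoupling the uncertainty in robust multi-objective fractional programming problems

**Abstract:** A standard model of robust fractional programming gives each numerator and each denominator its own uncertain parameter. We ask whether a problem in which they share a parameter can be rewritten in this form with error ε. For continuous convex/concave ratios with compact feasible and uncertainty sets, this is always possible with auxiliary variables. The price is the spread (maximum over minimum) of the new denominators, and we determine its least value for every such problem and every ε > 0. If the original denominator has spread at most κ and the objective takes values in [0,1], the worst-case price is exactly

$$\max_{m\in\mathbb Z,\ 0\le m<1/\varepsilon}\ \kappa^m\Big(\frac{1-m\varepsilon}{1+m\varepsilon}\Big)^{2m}.$$

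Without auxiliary variables, the threshold for the error in this class is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For each problem with finitely many affine scenarios, we express the exponential growth rate of the price as an integral over the level sets of the objective.

**Keywords:** multi-objective fractional programming; robust optimization; shared uncertainty; weakly ε-efficient solution; maximum cycle mean

**Mathematics Subject Classification:** 90C17, 90C29, 90C32

## 1. Introduction

Many decision problems compare several ratios, such as cost per unit of output, whose data are known only approximately. Robust optimization evaluates each ratio in its worst scenario. Manesh et al. [10] studied ε-optimality conditions and ε-saddle points for such problems. In their model the numerator depends on a parameter $u$ and the denominator on an unrelated parameter $v$. The worst case is then $\max_u f/\min_v g$, again a convex function divided by a concave one, and their parametric method rests on this form.

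Often, however, one uncertain price or yield enters both parts of a ratio. The worst case $\max_u f(x,u)/g(x,u)$ is quasiconvex, but it is no longer presented as a single ratio. Treating the two occurrences of $u$ as independent causes an error that does not shrink with the tolerance. Since the solution concept of [10] already allows an error ε, it is natural to ask: *can every problem with shared parameters be rewritten in the model of [10] up to ε, and at what price?*

We measure the price by the spread of the new denominators. In [10, Lemma 3.4 and Theorem 4.2], tolerances for ratios become tolerances for the parametric problem and the Lagrangian through multiplication by the denominators. The spread is the factor by which this conversion varies over the feasible set.

Several authors have compared the two kinds of uncertainty. Gorissen [6] reduced a single ratio with independent parameters to one convex program and treated shared parameters by root finding. Mehmanchi et al. [11] studied both models with binary variables. Bertsimas et al. [2] bounded the change of the optimal value caused by coupling the uncertainty of different constraints. A related classical question, studied by de Finetti [4] and Kannai [7, 8], is whether a quasiconvex function becomes convex, exactly or approximately, after an increasing change of scale. We know of no earlier result on the best possible decoupled reformulation.

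We show that the least spread is the value of a longest-path problem (Theorem 3.4), and we compute its worst case (Theorem 3.6). For finitely many affine scenarios, we find its exponential rate for each individual problem (Theorem 4.2). In particular, the maximum of two linear ratios may have no exact decoupling with a compact feasible set, however many variables are added.

Some of the tools are classical. Building a potential from chains goes back at least to Afriat [1]. Alternating sums along closed paths appear in Diliberto and Straus [5], and maximum cycle means in Karp [9]. The number $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is familiar as Birkhoff's contraction coefficient [3].

Section 2 fixes the assumptions and records two elementary lemmas. Section 3 treats a fixed tolerance, Section 4 treats the limit ε → 0, and Section 5 concludes.

## 2. Preliminaries

Throughout, $F\subseteq\mathbb R^n$ is a nonempty compact convex set, for instance the robust feasible set of uncertain convex constraints. The standard simplex in $\mathbb R^N$ is $\Delta^N$, with vertices $e_k$. Lebesgue measure on $\mathbb R$ is denoted by $|\cdot|$.

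A *shared ratio* consists of a nonempty compact set $\mathcal U$ of scenarios and continuous functions $f\ge0$ and $g>0$ on $F\times\mathcal U$, with $f(\cdot,u)$ convex and $g(\cdot,u)$ concave. We put

$$q(x,u)=\frac{f(x,u)}{g(x,u)},\qquad \varphi(x)=\max_{u\in\mathcal U}q(x,u),\qquad I=\varphi(F).$$

The function $\varphi$ is continuous and quasiconvex, and $I$ is a compact interval. A scenario $u$ is *active* at $x$ if $q(x,u)=\varphi(x)$.

The *spread* of a positive function is its maximum divided by its minimum. We let $\kappa>1$ be an upper bound for the spread of $g$ on $F\times\mathcal U$, and we put $L=\log\kappa$. Define

$$c(\theta)=2\log\frac{1+\theta}{1-\theta},\qquad K(\lambda)=\max_{0\le\theta<1}\theta\big(\lambda-c(\theta)\big).$$

The function $K$ is nondecreasing and 1-Lipschitz. It vanishes for $\lambda\le0$ and is positive for $\lambda>0$.

**Lemma 2.1.** *If $\alpha,\beta,\varepsilon>0$ and $D=\alpha+\beta+\varepsilon$, then*

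$$\frac{\alpha\beta}{(\alpha+\varepsilon)(\beta+\varepsilon)}\le\Big(\frac{D-\varepsilon}{D+\varepsilon}\Big)^2=e^{-c(\varepsilon/D)},$$

*with equality for $\alpha=\beta$.*

*Proof.* The function $s\mapsto\log\big(s/(s+\varepsilon)\big)$ is concave on $(0,\infty)$. □

Let $\nu$ be an $N\times N$ matrix with entries in $[-L,L]\cup\{-\infty\}$ and at least one zero on its diagonal. We regard the entries as arc weights. The *maximum cycle mean* $\lambda$ is the largest average weight of a simple cycle, loops included. Thus $0\le\lambda\le L$. The following facts are standard.

**Lemma 2.2.** *Every walk with $m$ arcs has weight at most $m\lambda+(N-1)L$. Moreover, $\lambda=0$ if and only if there are real numbers $\pi_k$ with $\nu_{kk'}\le\pi_{k'}-\pi_k$ for all $k,k'$.*

*Proof.* A walk decomposes into simple cycles and one simple path, which gives the bound. If $\lambda=0$, let $\pi_k$ be the supremum of the weights of walks ending at $k$, including the empty walk. For the converse, sum the inequalities around a cycle. □

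## 3. ε-decoupling theorems

Given $l$ shared ratios on $F$, consider the problem

$$\text{(SMFP)}\qquad\min\ \big(\varphi_1(x),\dots,\varphi_l(x)\big)\quad\text{s.t. }x\in F.$$

The robust counterpart studied in [10] has the form

$$\text{(RMFP)}\qquad\min\ \big(\psi_1(z),\dots,\psi_l(z)\big)\quad\text{s.t. }z\in Z,$$

where

$$\psi_i=\frac{P_i}{Q_i},\qquad P_i=\max_{u_i}\tilde f_i(\cdot,u_i),\qquad Q_i=\min_{v_i}\tilde g_i(\cdot,v_i).$$

Here $Z$ is defined by robust convex constraints, and we take it to be compact. The functions $P_i\ge0$ are continuous and convex, and the functions $Q_i>0$ are continuous and concave. Signs are imposed only on $Z$, since a concave function that is positive on the whole space is constant.

Every nonempty compact convex set $Z$ can occur. Indeed, it is described by one uncertain constraint $\langle\omega,(z,1)\rangle\le0$, where $\omega$ ranges over the compact convex set of valid inequalities of norm at most one.

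**Definition 3.1.** *Let $\varepsilon\in\mathbb R^l_+$. An ε-decoupling of SMFP is a problem RMFP in variables $z=(x,y)$, with $Z\subseteq F\times\mathbb R^k$ for some $k\ge0$, such that*

*(i) $\psi_i(x,y)\ge\varphi_i(x)$ for all $(x,y)\in Z$ and all $i$;*

*(ii) for each $x\in F$ there is $y(x)$ with $(x,y(x))\in Z$ and $\psi_i(x,y(x))\le\varphi_i(x)+\varepsilon_i$ for all $i$.*

*For one shared ratio, the price $\Gamma(\varphi,\varepsilon)$ is the infimum of the spread of $Q$ over all ε-decouplings.*

Recall that a feasible point is weakly δ-efficient if no feasible point improves every objective $i$ by more than $\delta_i$. A decoupling transfers these solutions in both directions.

**Lemma 3.2.** *Let $\delta\in\mathbb R^l_+$. If $(x,y)$ is weakly δ-efficient for an ε-decoupling, then $x$ is weakly $(\delta+\varepsilon)$-efficient for SMFP. If $x$ is weakly δ-efficient for SMFP, then $(x,y(x))$ is weakly $(\delta+\varepsilon)$-efficient for the decoupling.*

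*Proof.* All inequalities are componentwise. If $\varphi(x')<\varphi(x)-\delta-\varepsilon$, then $\psi(x',y(x'))<\varphi(x)-\delta\le\psi(x,y)-\delta$. If $\psi(x',y')<\psi(x,y(x))-\delta-\varepsilon$, then $\varphi(x')<\varphi(x)-\delta$. □

Now fix one shared ratio and a number $\varepsilon>0$. For $x,x'\in F$, write $x_p=(1-p)x+px'$. A *step* from $x$ to $x'$ is a triple $(x,x',p)$ with $0<p<1$ and $\varphi(x_p)>\varphi(x)+\varepsilon$. Quasiconvexity then gives $\varphi(x')\ge\varphi(x_p)$. Hence the *rise* $\varphi(x')-\varphi(x)$ exceeds ε, and the *weight*

$$w=\frac{1-p}{p}\cdot\frac{\varphi(x_p)-\varphi(x)-\varepsilon}{\varphi(x')+\varepsilon-\varphi(x_p)}\tag{3.1}$$

is positive. A *chain* is a finite sequence of steps, each starting where the previous one ends. Its weight is the product of the weights of its steps. The empty chain has weight 1.

**Lemma 3.3.** *Let $x,x'\in F$ and $D=\varphi(x')-\varphi(x)$.*

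*(i) If $(x,x',p)$ is a step of weight $w$ and $u$ is active at $x_p$, then*

$$w\le\frac{g(x',u)}{g(x,u)}\,e^{-c(\varepsilon/D)},\tag{3.2}$$

$$\varphi(x)-\frac{\kappa D}{w}\le q(\cdot,u)\le\varphi\le\varphi(x')\quad\text{on }[x,x'].\tag{3.3}$$

*(ii) Suppose that $D>\varepsilon$, that $u$ is active at both $x$ and $x'$, and that $f(\cdot,u)$ and $g(\cdot,u)$ are affine. Then some step from $x$ to $x'$ has weight at least the right side of (3.2).*

*(iii) For each $\rho>0$ there is $w_\rho>0$, independent of $x$, $x'$ and ε, such that $D\ge\rho\ge4\varepsilon$ implies the existence of a step from $x$ to $x'$ of weight at least $w_\rho$.*

*Proof.* (i) Put $r=\varphi(x_p)$, $\alpha=r-\varphi(x)-\varepsilon$ and $\beta=\varphi(x')-r$. The function $h=f(\cdot,u)-rg(\cdot,u)$ is convex, and

$$h(x_p)=0,\qquad h(x)\le-(\alpha+\varepsilon)g(x,u),\qquad h(x')\le\beta g(x',u).$$

Therefore $\beta>0$ and

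$$\frac{1-p}{p}\le\frac{g(x',u)}{g(x,u)}\cdot\frac{\beta}{\alpha+\varepsilon}.\tag{3.4}$$

Since $w=\frac{1-p}{p}\cdot\frac{\alpha}{\beta+\varepsilon}$, Lemma 2.1 gives (3.2).

For $s\ge p$, convexity and $h(x)<0=h(x_p)$ give $h(x_s)\ge0$. For $s<p$, convexity on $[x_s,x']$ gives

$$h(x_s)\ge-\frac{p-s}{1-p}\,h(x')\ge-\frac{p}{1-p}\,\beta g(x',u)\ge-\frac{D}{w}\,g(x',u).$$

Dividing by $g(x_s,u)$ proves the first inequality of (3.3). The last one is quasiconvexity.

(ii) Choose $p$ so that $q(x_p,u)=r:=(\varphi(x)+\varphi(x')+\varepsilon)/2$, and put $\alpha=\beta=(D-\varepsilon)/2$. Both (3.4) and Lemma 2.1 now hold with equality. We have $\varphi(x_p)\ge r$, and (3.1) is increasing in $\varphi(x_p)$. This proves the claim.

(iii) Choose $p$ with $\varphi(x_p)=\varphi(x)+D/2$. This gives a step with $w\ge(1-p)/3$. Since $\varphi(x')-\varphi(x_p)\ge\rho/2$, uniform continuity of $\varphi$ and boundedness of $F$ bound $1-p$ away from zero. □

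The next theorem determines the price of every problem.

**Theorem 3.4.** *For every shared ratio and every $\varepsilon>0$, the price $\Gamma(\varphi,\varepsilon)$ is finite and equals the supremum of the weights of all chains.*

*If all $\varepsilon_i$ are positive, SMFP has an ε-decoupling with $2l$ auxiliary variables in which every $Q_i$ has the least possible spread $\Gamma(\varphi_i,\varepsilon_i)$.*

*Proof.* Let $S$ be the supremum. A chain has at most $|I|/\varepsilon$ steps, each of weight at most κ by (3.2). Hence $S<\infty$.

Take any ε-decoupling and put $\gamma(x)=Q(x,y(x))$. Apply Definition 3.1(i) at a convex combination of $(x,y(x))$ and $(x',y(x'))$. Since $P\ge0$ is convex and $Q>0$ is concave, we obtain

$$\varphi(x_p)\le\frac{(1-p)\gamma(x)\varphi(x)+p\gamma(x')\varphi(x')}{(1-p)\gamma(x)+p\gamma(x')}+\varepsilon.\tag{3.5}$$

For a step of weight $w$, inequality (3.5) is equivalent to

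$$\gamma(x')\ge w\,\gamma(x).\tag{3.6}$$

Multiplying along chains shows that the spread of $Q$ is at least $S$.

Conversely, define $\gamma(x)$ as the supremum of the weights of chains ending at $x$, including the empty chain. Then $1\le\gamma\le S$, and (3.6) holds for every step. It follows that (3.5) holds for all $x,x'\in F$ and $0<p<1$. Indeed, by symmetry we may assume $\varphi(x)\le\varphi(x')$. If $(x,x',p)$ is not a step, then $\varphi(x_p)\le\varphi(x)+\varepsilon$, and (3.5) is immediate.

Let $Z$ be the closed convex hull of the points

$$z(x)=\big(x,\ \gamma(x)(\varphi(x)+\varepsilon),\ \gamma(x)\big),\qquad x\in F,$$

and let $\psi(x,a,b)=a/b$. The set $Z$ is compact, and $a\ge0$ and $1\le b\le S$ on $Z$. Definition 3.1(ii) holds at $z(x)$.

To verify Definition 3.1(i), let $(x,a,b)=\sum_{j=1}^M\mu_jz(x^j)$ with $\mu\in\Delta^M$, and put $r=a/b$. Then μ lies in the polytope

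$$\Big\{\mu'\in\Delta^M:\ \sum_j\mu'_j\,\gamma(x^j)\big(\varphi(x^j)+\varepsilon-r\big)=0\Big\}.$$

Each vertex $\mu'$ of this polytope has at most two nonzero entries. For such a vertex, (3.5) gives $\varphi(\sum_j\mu'_jx^j)\le r$. The point $x$ is a convex combination of these points, so $\varphi(x)\le r$ by quasiconvexity. By continuity, $\varphi(x)\le a/b$ on all of $Z$. Thus $\Gamma(\varphi,\varepsilon)=S$, and the infimum is attained.

For $l$ objectives, construct $Z_i$ for each $\varphi_i$ and impose $(x,a_i,b_i)\in Z_i$ for all $i$. No spread can be smaller, because a decoupling of SMFP is also a decoupling of each $\varphi_i$. □

**Corollary 3.5.** *Let $\varepsilon,\eta>0$ and $S=\Gamma(\varphi,\varepsilon)$. Then $\varphi$ has an $(\varepsilon+\eta)$-decoupling of spread $S$ with one auxiliary variable. If $S=1$, no auxiliary variable is needed.*

*Proof.* With $Z$ as above, define

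$$P_M(x,b)=\min_{(x',a',b')\in Z}\big\{a'+M\|(x,b)-(x',b')\|\big\}.$$

This function is nonnegative, convex and Lipschitz. On $F\times[1,S]$ it is therefore a maximum of affine functions over a compact convex set of coefficients.

We have $a'\ge b'\varphi(x')$ on $Z$, and $b\varphi(x)$ is bounded and uniformly continuous on $F\times[1,S]$. Hence $P_M(x,b)\ge b\varphi(x)-\eta$ there for large $M$. Also $P_M(x,\gamma(x))\le\gamma(x)(\varphi(x)+\varepsilon)$. Thus $(P_M+\eta)/b$ on $F\times[1,S]$ is the required decoupling. If $S=1$, then $b$ is constant. □

We next compute the worst case. A single problem with two scenarios attains it for all tolerances.

**Theorem 3.6.** *Let $\varepsilon>0$. If $g$ has spread at most κ and $0\le\varphi\le1$, then*

$$\Gamma(\varphi,\varepsilon)\le\Gamma^*(\kappa,\varepsilon):=\max_{m\in\mathbb Z,\ 0\le m<1/\varepsilon}\kappa^m\Big(\frac{1-m\varepsilon}{1+m\varepsilon}\Big)^{2m}.$$

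*Equality holds for every $\varepsilon>0$ when*

$$\varphi(x)=\max\Big\{\frac{x_1}{x_3},\ \frac{x_2}{\kappa+1-x_3}\Big\}\tag{3.7}$$

*on $F=\{x:\ 1\le x_3\le\kappa,\ 0\le x_1\le x_3,\ 0\le x_2\le\kappa+1-x_3\}$. For fixed κ and $\varepsilon\to0$,*

$$\Gamma^*(\kappa,\varepsilon)=(1+O(\varepsilon))\,e^{K(\log\kappa)/\varepsilon}.$$

*Proof.* Consider a chain with $m\ge1$ steps and rises $D_j$. Then $D_j>\varepsilon$ and $\sum_jD_j\le1$, so $m<1/\varepsilon$. The function $D\mapsto-c(\varepsilon/D)$ is increasing and concave on $(\varepsilon,\infty)$. By (3.2) and Jensen's inequality, the chain has weight at most $\kappa^me^{-mc(m\varepsilon)}$. Theorem 3.4 gives the upper bound.

For (3.7), fix $1\le m<1/\varepsilon$. Let $s_j=1$ for even $j$ and $s_j=\kappa$ for odd $j$, and put

$$x^j=\Big(\frac jm\,s_j,\ \frac jm\,(\kappa+1-s_j),\ s_j\Big),\qquad j=0,\dots,m.$$

Both ratios equal $j/m$ at $x^j$. From $x^{j-1}$ to $x^j$, one of the two denominators increases from 1 to κ. Lemma 3.3(ii) gives a chain of weight at least $\kappa^me^{-mc(m\varepsilon)}$.

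Finally, $\varepsilon\log\Gamma^*$ is the maximum of $\theta(L-c(\theta))$ over $\theta\in\varepsilon\mathbb Z\cap[0,1)$. This smooth function has an interior maximizer on $[0,1)$, so the discrete maximum is $K(L)-O(\varepsilon^2)$. □

For example, $\kappa=2$ and $\varepsilon=10^{-3}$ give a price of about $10^{13}$. The next theorem shows that a large spread cannot replace the auxiliary variables.

**Theorem 3.7.** *Put $\varepsilon_\kappa=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and consider the shared ratios for which $g$ has spread at most κ and $0\le\varphi\le1$. If $\varepsilon>\varepsilon_\kappa$, each of them has an ε-decoupling without auxiliary variables. If $0<\varepsilon<\varepsilon_\kappa$, one of them has no such decoupling of any spread.*

*Proof.* We have $\Gamma^*(\kappa,\varepsilon_\kappa)=1$, so the first claim follows from Corollary 3.5.

For the second, take $F=\Delta^N$ and

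$$\varphi(x)=\max_{1\le k\le N}\frac{\kappa x_k}{1+(\kappa-1)x_k}.$$

Scenario $k$ is active at the barycenter $\bar x$ and at $e_k$. As $N\to\infty$, the rise from $\bar x$ to $e_k$ tends to 1, and the quotient of the denominators tends to κ. Since $\kappa e^{-c(\varepsilon)}>1$, Lemma 3.3(ii) gives a step of weight greater than 1 from $\bar x$ to each $e_k$ when $N$ is large. Without auxiliary variables, (3.6) yields $Q(e_k)>Q(\bar x)$ for every $k$. This contradicts the concavity of $Q$. □

One might hope to avoid the exponential price by discarding the decision variables and reproducing only the Pareto front. This already fails for two objectives.

**Theorem 3.8.** *Let $\varepsilon>0$ and $m=\big\lfloor\frac{\kappa-1}{4(\kappa+1)\varepsilon}\big\rfloor\ge1$. There is a problem SMFP with $l=2$, $1\le g_i\le\kappa$ and $0\le\varphi_i\le1$ that has the following property. Consider any problem RMFP, in any variables, such that*

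*(i) for each $z\in Z$ there is $x\in F$ with $\varphi(x)\le\psi(z)$;*

*(ii) for each $x\in F$ there is $z\in Z$ with $\psi(z)\le\varphi(x)+(\varepsilon,\varepsilon)$.*

*Then $Q_1$ or $Q_2$ has spread at least $\big(\frac{3\kappa+1}{\kappa+3}\big)^m$.*

*Proof.* Let $F=\Delta^{m+1}$, with coordinates indexed by $0,\dots,m$. Take $\mathcal U_1=\mathcal U_2=[1,\kappa]^{m+1}$ and

$$g_i(x,u)=\sum_ku_kx_k,\qquad f_1(x,u)=\sum_k\frac km\,u_kx_k,\qquad f_2(x,u)=\sum_k\frac{m-k}m\,u_kx_k.$$

Fix $0\le j<m$. Put $\tau=\kappa/(\kappa+1)$ and $a=\frac1m(j+\tau,\ m-j-1+\tau)$. Let $(u^1_k,u^2_k)$ be $(\kappa,1)$ for $k>j$ and $(1,\kappa)$ for $k\le j$. In the linear form

$$m\sum_{i=1}^2\big(f_i(x,u^i)-a_ig_i(x,u^i)\big),$$

the coefficients of $x_{j+1+s}$ and $x_{j-s}$ equal $(\kappa-1)s\ge0$ for $s\ge0$. Hence no $x\in F$ has $\varphi(x)<a$ in both coordinates. By (i), no $z\in Z$ has $\psi(z)<a$.

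Choose $z^k$ for $e_k$ by (ii). Put $\sigma_i=Q_i(z^{j+1})/Q_i(z^j)$, $\rho_j=\sqrt{\sigma_1/\sigma_2}$ and $\tau'=\rho_j/(1+\rho_j)$. Let $z=(1-p)z^j+pz^{j+1}$, where $p/(1-p)=(\sigma_1\sigma_2)^{-1/2}$. The estimate used for (3.5) gives

$$\psi(z)\le\frac1m\big(j+\tau',\ m-j-1+\tau'\big)+(\varepsilon,\varepsilon).$$

Therefore $\tau'\ge\tau-m\varepsilon\ge\frac{3\kappa+1}{4\kappa+4}$, that is, $\rho_j\ge\frac{3\kappa+1}{\kappa+3}$. The product $\prod_j\rho_j^2$ telescopes and is at most the product of the two spreads. □

## 4. Asymptotic theorems for the price

In this section we identify what makes a given problem expensive as $\varepsilon\to0$.

A *flat path* of length $m$ at level $t\in I$ consists of points $x^0,\dots,x^m\in F$ and scenarios $u^1,\dots,u^m$ such that $q(\cdot,u^j)=\varphi=t$ on the whole segment $[x^{j-1},x^j]$, for each $j$. Segments may reduce to points. The *gain* of the path is

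$$\sum_{j=1}^m\log\frac{g(x^j,u^j)}{g(x^{j-1},u^j)}.\tag{4.1}$$

Let $\Lambda_m(t)$ be the largest gain. By compactness, the maximum is attained and $\Lambda_m$ is upper semicontinuous. Also $0\le\Lambda_m\le mL$.

**Lemma 4.1.** *For every shared ratio and every $m\ge1$,*

$$\limsup_{\varepsilon\to0}\ \varepsilon\log\Gamma(\varphi,\varepsilon)\le\int_IK\big(\Lambda_m(t)/m\big)\,dt.$$

*Proof.* Fix a continuous function $\ell>\Lambda_m/m$ on $I$. Call a chain of $m$ steps a *block*. Attach to each step a scenario as in Lemma 3.3(i), and define the gain of the block by (4.1). Write $J=[\varphi(x^0),\varphi(x^m)]$ and $\ell_J=\min_J\ell$.

We claim that there is $\eta>0$, independent of ε, with the following property: every block with $|J|\le\eta$ whose steps all have weight at least $\kappa^{-m}$ has gain at most $m\ell_J$.

Otherwise there are blocks violating this bound with $|J|\to0$. Pass to a subsequence along which their points and scenarios converge and $J$ shrinks to a level $t$. By (3.3), the limit is a flat path at level $t$. Its gain is at least $m\ell(t)>\Lambda_m(t)$, a contradiction.

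Now cut an arbitrary chain into consecutive blocks and a remainder of fewer than $m$ steps. The intervals $J$ have disjoint interiors. We bound the logarithm of the weight of each block, using that every step has weight at most κ.

- A block containing a step of weight below $\kappa^{-m}$ contributes at most 0.
- At most $|I|/\eta$ blocks have $|J|>\eta$. Each contributes at most $mL$, as does the remainder.
- For any other block, with rises $D_j$, the claim and (3.2) bound the contribution by

$$\sum_{j=1}^m\big(\ell_J-c(\varepsilon/D_j)\big)\le\sum_{j=1}^m\frac{D_j}{\varepsilon}K(\ell_J)\le\frac1\varepsilon\int_JK(\ell(t))\,dt.$$

Theorem 3.4 now gives

$$\log\Gamma(\varphi,\varepsilon)\le\frac1\varepsilon\int_IK(\ell(t))\,dt+mL\Big(1+\frac{|I|}\eta\Big).$$

Multiply by ε and let $\varepsilon\to0$. Finally, let $\ell$ decrease pointwise to $\Lambda_m/m$, which is possible by upper semicontinuity. □

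In particular, if every $f(\cdot,u)$ is strictly convex, flat paths are constant and the price is $e^{o(1/\varepsilon)}$.

Now suppose that $\mathcal U=\{1,\dots,N\}$ and that $f_k=f(\cdot,k)$ and $g_k=g(\cdot,k)$ are affine. This also covers biaffine data with a polytope of scenarios, since a linear fractional function of $u$ attains its maximum at a vertex. The compact convex set $F$ remains arbitrary.

For $t\in I$, define

$$A_k(t)=\{x\in F:\ q(x,k)=\varphi(x)=t\},\qquad\nu_{kk'}(t)=\max_{x\in A_k(t)\cap A_{k'}(t)}\log\frac{g_k(x)}{g_{k'}(x)},$$

with $\max\emptyset=-\infty$. Each $\nu_{kk'}$ is upper semicontinuous by compactness. Let $\lambda(t)$ be the maximum cycle mean of the matrix $\nu(t)$.

**Theorem 4.2.** *For every shared ratio with finitely many affine scenarios,*

$$\lim_{\varepsilon\to0}\ \varepsilon\log\Gamma(\varphi,\varepsilon)=\int_IK(\lambda(t))\,dt.$$

*Proof.* The gain of a flat path with scenarios $k_1,\dots,k_m$ equals

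$$\log\frac{g_{k_m}(x^m)}{g_{k_1}(x^0)}+\sum_{j=1}^{m-1}\log\frac{g_{k_j}(x^j)}{g_{k_{j+1}}(x^j)}\le L+\sum_{j=1}^{m-1}\nu_{k_jk_{j+1}}(t).$$

By Lemma 2.2, $\Lambda_m(t)\le m\lambda(t)+NL$. Lemma 4.1 with $m\to\infty$ proves the upper bound. For the lower bound, fix $\eta>0$.

*Choice of levels.* Partition $I$ into finitely many Borel sets such that, on each set, one fixed simple cycle attains $\lambda(t)$ and each arc weight of that cycle varies by at most η. Choose compact subsets of these sets whose union misses measure at most η of $I$. These compact sets are disjoint, so their mutual distances are at least some $\rho>0$.

Cut their union at every gap of length at least ρ. This gives finitely many compact *clusters*, ordered along the line and separated by gaps of length at least ρ. Each cluster lies in one set of the partition.

For a cluster $T$, take the infimum over $T$ of each arc weight of its cycle, and let $\lambda_T$ be the average of these infima. Then $\lambda_T\ge\lambda(t)-\eta$ on $T$. Since $K$ is nondecreasing and 1-Lipschitz,

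$$\sum_TK(\lambda_T)|T|\ge\int_IK(\lambda(t))\,dt-\eta|I|-\eta K(L).\tag{4.2}$$

Discard the clusters with $\lambda_T\le0$, which contribute nothing to this sum.

*A chain inside a cluster.* Let $\theta\in(0,1)$ attain $K(\lambda_T)$, and put $D=\varepsilon/\theta$. Starting from $t_0=\min T$, define

$$t_j=\min\big(T\cap[t_{j-1}+D,\infty)\big)$$

for as long as possible, ending with $t_M$. The intervals $[t_j,t_j+D)$ cover $T$, so $M\ge\theta|T|/\varepsilon-1$.

Let $k_0,k_1,\dots$ run periodically around the cycle of $T$. Choose $x^j\in A_{k_j}(t_j)\cap A_{k_{j+1}}(t_j)$ attaining $\nu_{k_jk_{j+1}}(t_j)$. Scenario $k_j$ is active at both $x^{j-1}$ and $x^j$, and the rise between them is at least $D$. By Lemma 3.3(ii), there is a chain through these points whose weight has logarithm at least

$$\begin{aligned}\sum_{j=1}^M\log\frac{g_{k_j}(x^j)}{g_{k_j}(x^{j-1})}-Mc(\theta)&\ge\sum_{j=1}^M\nu_{k_jk_{j+1}}(t_j)-L-Mc(\theta)\\&\ge M\big(\lambda_T-c(\theta)\big)-(2N+1)L\\&\ge\frac{K(\lambda_T)|T|}{\varepsilon}-(2N+2)L.\end{aligned}$$

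The term $2NL$ accounts for an incomplete last turn around the cycle. The final line uses $0<\lambda_T-c(\theta)\le L$.

*Joining the clusters.* For $\varepsilon\le\rho/4$, Lemma 3.3(iii) joins the end of each chain to the start of the next by a step of weight at least $w_\rho$. Neither $w_\rho$ nor the number of clusters depends on ε. Hence Theorem 3.4 gives

$$\liminf_{\varepsilon\to0}\ \varepsilon\log\Gamma(\varphi,\varepsilon)\ge\sum_TK(\lambda_T)|T|.$$

Apply (4.2) and let $\eta\to0$. □

**Corollary 4.3.** *For finitely many affine scenarios, the price is $e^{o(1/\varepsilon)}$ if and only if, for almost every $t\in I$, there are numbers $d_1,\dots,d_N>0$ such that*

$$d_kg_k=d_{k'}g_{k'}\quad\text{on }A_k(t)\cap A_{k'}(t),\qquad\text{for all }k,k'.$$

*If this condition fails, $\varphi$ has no 0-decoupling, with any number of auxiliary variables.*

*Proof.* By Lemma 2.2 with $d_k=e^{\pi_k}$, we have $\lambda(t)=0$ exactly when there are $d_k>0$ with $d_kg_k\le d_{k'}g_{k'}$ on all these intersections. Exchanging $k$ and $k'$ turns the inequalities into equalities. Theorem 4.2 now gives the first claim. A 0-decoupling has finite spread and is an ε-decoupling for every ε, so it would keep the price bounded. □

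The following example has only two degrees of freedom. Any two of its denominators can be matched on a level set, but all three cannot.

**Example 4.4.** On $F=\Delta^3$, consider

$$\varphi(x)=\max\Big\{\frac{x_1}{1+x_2},\ \frac{x_2}{1+x_3},\ \frac{x_3}{1+x_1}\Big\}.$$

The numerators sum to 1 and the denominators sum to 4, so $I=[1/4,1]$. On the plane $x_1+x_2+x_3=1$, the first two ratios equal $t$ only at

$$x=\frac{1}{1+t+t^2}\big(t(1+3t),\ t(2-t),\ 1-2t-t^2\big).$$

For $t\in I$, this point lies in $F$ exactly when $t\le\sqrt2-1$. The third ratio is then at most $t$, because this inequality reduces to $(4t-1)(1+t+t^2)\ge0$.

By cyclic symmetry, for $1/4\le t\le\sqrt2-1$,

$$\nu_{12}(t)=\nu_{23}(t)=\nu_{31}(t)=\log\frac{1+3t}{2-t}\ge0,$$

and the reversed arcs have the opposite weight. This common value is therefore $\lambda(t)$. For larger $t$ only loops remain, and $\lambda(t)=0$. Theorem 4.2 gives

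$$\lim_{\varepsilon\to0}\ \varepsilon\log\Gamma(\varphi,\varepsilon)=\int_{1/4}^{\sqrt2-1}K\Big(\log\frac{1+3t}{2-t}\Big)\,dt>0.$$

The chains responsible for this growth spiral outward around the triangular level sets, and each turn forces the new denominator to increase.

## 5. Conclusions

With compact feasible and uncertainty sets, the independent-parameter model of [10] reproduces every problem with shared parameters up to any positive tolerance, provided auxiliary variables are allowed. The least spread of the new denominators is given exactly by chains. Its worst case has a closed form and is attained by the maximum of two linear ratios. For finitely many affine scenarios, its exponential rate measures the failure of the active denominators to match along level sets.

Two questions remain open. For general shared ratios, Lemma 4.1 gives only an upper bound on the rate. When only the Pareto front must be reproduced, Theorems 3.6 and 3.8 show that the worst-case spread is $e^{\Theta(1/\varepsilon)}$ for two objectives and fixed κ, but they do not determine the constant in the exponent.
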